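# How Is the Generator of a Semi-supervised GAN Imperfect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The game of GAN-based semi-supervised learning (GAN-SSL) is thought to produce an imperfect generator whose off-manifold samples help the classifier. We determine what the imperfection is when the discriminator obeys a Lipschitz or Jacobian-norm bound. At every equilibrium, for every data distribution and in every dimension, the generator distribution is dominated by the data distribution except at the labeled points. Thus it never leaves the data manifold, and all of its excess mass consists of exact copies of labeled inputs. Such copies must occur as soon as one labeled point is interior to the data support, even with infinitely many unlabeled data. Their total mass is at most $2\epsilon$, where $\epsilon$ is the average odds of a wrong class on the labeled set. For a globally optimal discriminator and regular full-dimensional data, it is $(2-o(1))\epsilon$ as the capacity grows. If the game has no saddle point, the minimax generator obeys the same law in a weak sense. In an exactly solvable example, the minimax generator spends a fraction $\sqrt2-1$ of its samples on two labeled points, the largest fraction possible at a two-class equilibrium.

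## 1. Introduction

Semi-supervised learning builds a classifier from a few labeled samples and many unlabeled ones. The GAN-based approach [13, 14] gives the classifier an extra "generated" class and trains it as the discriminator of a generative adversarial network [5]. In experiments, the best classifiers tend to come with generators that do not reproduce the data.

Dai et al. [1] explained this through a complement generator, which fills the gaps between classes. Liu and Xiang [11] argued that the game supplies an imperfect generator by itself, because the discriminator always keeps a residual supervised error $\epsilon>0$. They then assumed that this generator produces points outside the data manifold, and deduced that the unlabeled data are classified correctly. Their argument does not locate the generator's error. We therefore ask: **where does the optimal generator put the mass that it gets wrong?**

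The question needs a reason for $\epsilon$ to be positive. With unlimited capacity, the supervised and adversarial terms can be optimized separately [11, Lemma 1], and the best generator is the data distribution $p$. We limit capacity in a standard way, by bounding the Jacobian of the logits, and leave the generator distribution $p_G$ unrestricted.

First, we prove that every equilibrium satisfies $p_G\le p$, as measures, outside the finite labeled set. Hence **the generator never leaves the data manifold and oversamples no unlabeled region.**

Second, we show that $p_G\ne p$ whenever a labeled point is interior to the data support. The excess must then sit on the labeled points, and we compute its mass at each of them. Hence **the generator is imperfect because it memorizes labeled data**, although it has access to them only through the discriminator.

Third, the game is not concave in the discriminator, so we cannot assume that a minimax generator belongs to an equilibrium. We treat it through mixtures of discriminators and find that **to leading order, the excess of every minimax generator is again a mass $2\epsilon$ on the labeled points.**

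In this model, then, the generator's error is of order $\epsilon$, but it does not supply the off-manifold samples that existing explanations of GAN-SSL require.

## 2. Related Work

The closest work is [11]. It takes the wrong-class output to be the same constant $\epsilon$ at every input and obtains the generator objective $-KL(p\|p-\epsilon p_G)+2JS(p\|p_G)$, whose minimizer is examined numerically. In our setting $\epsilon$ is determined by the game. Dai et al. [1] prescribe the generator, and Li et al. [10] point out that the two roles of the discriminator conflict. Jacobian penalties were used in GAN-SSL by Kumar et al. [7] and Lecouat et al. [8], and the latter observed that the penalty affects the generator. None of these works derives the shape of $p_G-p$.

Label-induced bias is known for auxiliary classifier GANs. Shu et al. [15] showed that they undersample near decision boundaries, and Gong et al. [4] explained their loss of diversity. There the generator's own loss contains a classification term, whereas in GAN-SSL it does not. Haim et al. [6] used the stationarity conditions of a classifier to reconstruct its training data. Our results show that the GAN-SSL generator performs such a reconstruction as a side effect.

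Our domination inequality is an analogue of the Lewy–Stampacchia inequality for obstacle problems [9], and its truncation argument is borrowed from that theory. Projecting a vector-valued map onto a convex set is also a standard variational device. Since GAN games can lack saddle points [3], we consider both orders of play.

## 3. Theoretical Analysis

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $p$ be a probability measure on $X$, and call its support $\Omega$ the data manifold. The labeled set consists of distinct points $x_1,\dots,x_n\in\Omega$ with labels $y_i$, and each of the $K\ge2$ classes occurs. A generator is any probability measure $p_G$ on $X$.

As in [1, 11], the logit of the generated class is fixed at zero, so a discriminator is a map $l:X\to\mathbb R^K$. Put
$$s=\operatorname{lse}(l)=\log\sum_k e^{l_k},\qquad \pi_k=e^{l_k-s},\qquad \sigma=\frac{e^s}{1+e^s}.$$
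Thus $\pi_k=P_D(k\mid x,y\le K)$ and $\sigma=P_D(y\le K\mid x)$. The discriminator maximizes, and the generator minimizes,
$$J(p_G,l)=L(l)+\int\log\sigma\,dp+\int\log(1-\sigma)\,dp_G,\qquad L(l)=\frac1n\sum_i\log\pi_{y_i}(x_i).\tag{1}$$
We measure the supervised error by
$$\epsilon_i=\frac{1-\pi_{y_i}(x_i)}{\pi_{y_i}(x_i)},\qquad \epsilon=\frac1n\sum_i\epsilon_i.$$
When the correct logit is near zero, $\epsilon_i$ is essentially the quantity $\sum_{k\ne y_i}e^{l_k}$ used in [11].

Fix $r\in[2,\infty]$ with $r>d$. For a scalar or vector function $g\in W^{1,r}(X)$, let $N(g)$ be the $L^r$ norm of the operator norm of its Jacobian. The discriminator ranges over
$$\mathcal D_\Lambda=\{l:N(l)\le\Lambda\},\qquad\Lambda>0.$$
For $r=\infty$ this is the class of $\Lambda$-Lipschitz maps.

Below, $|\cdot|$ is the Euclidean norm, $e_k$ is a coordinate vector, $\mathbf 1=\sum_ke_k$, and $\partial$ is the derivative in an arbitrary unit direction. Constants $C,c>0$ may depend on $X,r,K,p$ and the labeled set, but not on $\Lambda$. Morrey's inequality states that
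$$|g(x)-g(x')|\le CN(g)|x-x'|^\gamma,\qquad\gamma=1-d/r.\tag{2}$$
The triangle inequality in $L^{r/2}$ gives
$$|\partial g|^2\le\sum_j|\partial g_j|^2\ \text{ a.e., in all directions}\quad\Longrightarrow\quad N(g)^2\le\sum_jN(g_j)^2.\tag{3}$$

The derivative of $J(p_G,\cdot)$ at $l$ in direction $h$ is
$$J'[h]=\frac1n\sum_i\langle e_{y_i}-\pi(x_i),h(x_i)\rangle+\int\langle\pi,h\rangle\,d\nu,\qquad\nu=(1-\sigma)p-\sigma p_G.\tag{4}$$
We use the following solution concepts.

- The discriminator $l\in\mathcal D_\Lambda$ is **stationary** for $p_G$ if $J'[\tilde l-l]\le0$ for all $\tilde l\in\mathcal D_\Lambda$. Every local maximizer is stationary.
- The pair $(p_G,l)$ is an **equilibrium** if $l$ is stationary and $p_G$ minimizes $J(\cdot,l)$. The second condition means that $p_G$ is supported where $s$ is maximal.
- An equilibrium is **optimal** if $l$ also maximizes $\min_qJ(q,l)$.
- A **minimax generator** is a minimizer of $\max_lJ(\cdot,l)$.

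Every saddle point is an optimal equilibrium. If a saddle point exists, every minimax generator belongs to one.

We prove the central lemma here. The remaining proofs are in the Appendix.

### 3.1. Optimal generator on unlabeled data

Let $l$ be stationary, and set $\beta=J'[l]/(2\Lambda^2)$. The linear functional $J'$ attains its maximum over $\mathcal D_\Lambda$ at $l$, so $\beta\ge0$ and
$$J'[h]\le2\beta\Lambda N(h),\qquad J'[h]\le\beta\big(N(l+h)^2-\Lambda^2\big)\qquad\text{for all }h.\tag{5}$$
The second inequality follows by applying the first to $l+h$. Taking $h=\pm\mathbf 1$ in the first gives $\nu(X)=0$. Define
$$a_i=\frac1n\left(\frac{\pi_{y_i}(x_i)}{|\pi(x_i)|^2}-1\right)\le\frac{\epsilon_i}n,\qquad\tilde\nu=\nu+\sum_ia_i\delta_{x_i}.$$

The next lemma says that truncating the realness score $s$ costs only a second-order amount of capacity.

**Lemma 1.** *Let $l$ be stationary for $p_G$, let $u,g\in W^{1,r}(X)$ be scalar, and let $0<t\le1$. Suppose that at every point:*

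1. *$|u|\le t$;*
2. *$u=0$ or $u=s-g$;*
3. *$u\ge0$ or $\max_k\pi_k\ge1-t$.*

*Then*
$$\int u\,d\tilde\nu\ge-2K\beta\big(N(g)^2+19t^2\Lambda^2\big).$$

*Proof.* Let $w=1/(2K|\pi|^2)\le\frac12$, $v=wu$ and $h=-v\pi$. By (4),
$$J'[h]=-\frac1{2K}\int u\,d\tilde\nu.$$
We have $\partial s=\langle\pi,\partial l\rangle$ and $\partial\pi=A\,\partial l$, where $A=\operatorname{diag}(\pi)-\pi\pi^T$. This matrix is positive semidefinite, with trace $1-|\pi|^2\le\min\{1,\,2(1-\max_k\pi_k)\}$. Expanding the square,
$$|\partial(l+h)|^2\le|\partial l|^2+\big[2(\partial v)^2-2\,\partial v\,\partial s\big]+\big[2v^2|A\partial l|^2-2v\langle\partial l,A\partial l\rangle\big].$$
By conditions 1 and 3, the second bracket is at most $3t^2|\partial l|^2$.

The first bracket vanishes almost everywhere on $\{u=0\}$. On the open set $\{u\ne0\}$, condition 2 gives $\partial s=\partial v/w-b$ with $b=u\,\partial\log w-\partial g$. Moreover,
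$$|\partial\log w|=\frac{2}{|\pi|^2}\Big|\sum_k\pi_k^2(\partial l_k-\partial s)\Big|\le4|\partial l|.$$
Since $1/w\ge2$, the first bracket is at most
$$-2(\partial v)^2+2b\,\partial v\le\frac{b^2}2\le16t^2|\partial l|^2+(\partial g)^2.$$
By (3), $N(l+h)^2\le(1+19t^2)\Lambda^2+N(g)^2$. The second inequality in (5) finishes the proof. ∎

Write $m_i=p_G(\{x_i\})-p(\{x_i\})$ for the memorized mass at $x_i$, and $\operatorname{TV}(p_G,p)=\sup_E|p_G(E)-p(E)|$.

**Proposition 1.** *For every $\Lambda>0$:*

*(1) An optimal equilibrium exists.*

*(2) Every equilibrium satisfies*
$$p_G\ \le\ p+2\sum_i(a_i)_+\delta_{x_i}\ \le\ p+\frac2n\sum_i\epsilon_i\delta_{x_i}.$$

*(3) At every equilibrium, $p_G$ is supported in $\Omega$ and*
$$\operatorname{TV}(p_G,p)=\sum_i(m_i)_+\le2\epsilon.$$
*If $K=2$, then also $\operatorname{TV}(p_G,p)\le\sqrt2-1$.*

Nothing is assumed about $p$. It may be low-dimensional, disconnected or empirical. The result also covers penalties, because a nonconstant local maximizer of $J-\lambda N(l)^2$ is stationary for $\Lambda=N(l)$.

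Assumption 1 (4) of [11] requires a generated point outside the closed data manifold, and its validity is left open there. Proposition 1 shows that it fails at every equilibrium of our game. The same is true of any condition requiring complement samples in input space.

### 3.2. Optimal generator on labeled data

We next show that memorization does occur, and that the bound $2\epsilon$ is asymptotically exact.

**Assumption 1.** *(1) Every labeled point is an interior point of $\Omega$. (2) For some $c>0$, $p(B(x,\varrho))\ge c\varrho^d$ for all $x\in\Omega$ and $0<\varrho\le1$.*

**The Reasonableness of Assumption 1.** Suppose that $p$ has a density bounded below on its support, and that the support is a finite union of closed Lipschitz domains. Then (2) holds, and (1) holds almost surely for labeled points drawn from $p$.

Some condition like (1) is necessary. Take $r=\infty$, $X=[-1,1]$ and $\Omega=[-1,-b]\cup[b,1]$, with opposite labels at $\pm b$. Let $l$ be symmetric between the two classes, constant with $s=0$ on each interval, and affine with slope of norm $\Lambda$ across the gap, oriented to fit the labels. Against $p_G=p$, it maximizes the supervised and adversarial terms separately. Also $s\le0$ in the gap by convexity. So here the perfect generator belongs to a saddle point.

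**Proposition 2.** *(1) If at least one labeled point is interior to $\Omega$, then for every $\Lambda>0$ and every equilibrium, $m_i>0$ for some $i$.*

*(2) Under Assumption 1, for all large $\Lambda$, every optimal equilibrium satisfies*
$$\frac{2\epsilon_i}n-e^{-c\Lambda}\epsilon\ \le\ m_i\ \le\ \frac{2\epsilon_i}n\qquad(i=1,\dots,n).$$
*In particular, $\operatorname{TV}(p_G,p)=\big(2-O(e^{-c\Lambda})\big)\epsilon$.*

The mechanism is as follows. The supervised loss pulls the correct logit upward at $x_i$ with force about $\epsilon_i/n$, which makes $x_i$ look more real than its neighbors. The generator responds by putting mass there. Mass $m_i$ pushes the logit back with force about $m_i/2$, and the two forces balance.

To leading order, the labeled points are therefore copied in proportion to how hard they are to fit. This also has a privacy consequence. If $p$ has no atoms, then by Proposition 1 any value that appears twice among independent generated samples is almost surely a labeled input.

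**Case Study on Synthetic Data.** Let $p$ be uniform on $X=[-1,1]$, let $r=\infty$, and put $b=3/4$. Label $b$ with class 1 and $-b$ with class 2. With $R(z)=\sqrt{z^2+(1-z)^2}$, solve
$$z'=\Lambda\,\frac{z(1-z)}{R(z)},\qquad z(0)=\tfrac12$$
on $[-b,b]$, and extend $z$ by constants. Put $\zeta=z(b)$ and
$$\epsilon=\frac{1-\zeta}\zeta,\qquad\kappa=\frac{1-\zeta}{2R(\zeta)},\qquad m=\frac{\epsilon(1-\epsilon)}{1+\epsilon^2}.$$
For every $\Lambda$, the pair
$$l=(\log z,\ \log(1-z)),\qquad p_G=p-\frac{2\kappa z'}{R(z)^3}\,dx+m(\delta_b+\delta_{-b})\tag{6}$$
is an equilibrium. It is a saddle point at least when $\epsilon\ge1/3$. Both claims are verified in the Appendix.

The generator removes mass from around the decision boundary and places it on the two labeled points, so that
$$\operatorname{TV}(p_G,p)=\frac{2\epsilon(1-\epsilon)}{1+\epsilon^2}.$$
As $\Lambda$ varies, $\epsilon$ takes every value in $(0,1)$. At $\epsilon=\sqrt2-1$, a minimax generator outputs a labeled point with probability $\sqrt2-1\approx41\%$, so the last bound of Proposition 1 is attained. Unlike in the experiment of [11], the gap is not monotone in $\epsilon$. It closes again as the classifier approaches chance.

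### 3.3. Optimal generator without a saddle point

A minimax generator may have several best responses, that is, several maximizers of $J(p_G,\cdot)$. It then balances them against each other. A bar denotes an average over a random best response.

**Proposition 3.** *Minimax generators exist. Under Assumption 1, there are $c,c_1,\rho>0$ such that, for all large $\Lambda$, every minimax generator $p_G$ admits a probability distribution $\mathbb P$ on its best responses with the following properties.*

*(1) The confident region*
$$U=\{x\in\Omega:\ \max_k\pi_k(x)\ge1-e^{-c_1\Lambda}\text{ for all }l\in\operatorname{supp}\mathbb P\}$$
*contains every ball $B(x_i,\rho)$.*

*(2) If $|\varphi|\le1$, $N(\varphi)\le2\Lambda$ and $\varphi\ge0$ outside $U$, then*
$$\int\varphi\,d(p_G-p)\le\frac2n\sum_i\bar\epsilon_i\,\varphi(x_i)+e^{-c\Lambda}\bar\epsilon.\tag{7}$$

Nonnegative test functions give a weak form of Proposition 1. For example, the mean distance from a generated sample to $\Omega$ is $o(\bar\epsilon)$.

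If $\varphi$ vanishes outside $U$, we can apply (7) to both $\varphi$ and $-\varphi$. Tested in this way, $p_G-p$ equals $\frac2n\sum_i\bar\epsilon_i\delta_{x_i}$ up to an error $e^{-c\Lambda}\bar\epsilon$. In particular, $\operatorname{TV}(p_G,p)\ge(2-o(1))\bar\epsilon$. To leading order, the compensating deficit is confined to the vicinity of the uncertain region and of the edge of $\Omega$.

## 4. Conclusions

With a Jacobian-bounded discriminator, the equilibrium generator of GAN-SSL is a thinned copy of the data distribution plus point masses on labeled inputs (Proposition 1). For regular data and an optimal equilibrium, these masses total $(2-o(1))\epsilon$ (Proposition 2). The same expansion holds weakly for every minimax generator (Proposition 3). In this model, useful off-manifold samples must come from something other than an equilibrium of the game, such as feature matching, a restricted generator or incomplete training.

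We have not analyzed finite networks or training dynamics. We also do not know whether the minimax generator has exact atoms when there is no saddle point.

## Appendix

Throughout, we write $q$ for $p_G$. We use two standard results.

- **Minimax theorem [12].** For a separately continuous and separately affine function on a product of two convex sets, one of them compact, the infimum over one set and the supremum over the other can be interchanged.
- **Danskin's theorem [2].** If $\Phi(t,x)$ and $\partial_t\Phi$ are continuous and $x$ ranges over a compact set, then the right derivative of $\min_x\Phi(t,x)$ is the minimum of $\partial_t\Phi$ over the minimizers.

### Proof of Proposition 1

*(1)* The constant discriminator $-(\log K)\mathbf 1$ has value $-\log(4K)$ against every generator. Suppose that $J(q,l)\ge-\log(4K)$ for some $q$. The three terms of (1) are nonpositive, so each obeys the same lower bound. Hence $\pi_{y_i}(x_i)\ge(4K)^{-n}$, $s\ge-C$ somewhere, and $s\le C$ somewhere. Since every class has a label, (2) gives $\|l\|_\infty\le C(1+\Lambda)$.

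The members of $\mathcal D_\Lambda$ satisfying this bound form a set $\mathcal K$. It is compact in the uniform norm, by the Arzelà–Ascoli theorem and the lower semicontinuity of $N$. The function $J$ is jointly continuous when generators carry the weak topology. Therefore best responses, minimax generators and maximizers of $\min_qJ(q,\cdot)$ all exist.

Let $l$ be such a maximizer, and let $S$ be the set where $s$ is maximal. Apply Danskin's theorem to $\min_xJ(\delta_x,l+t(\tilde l-l))$. It shows that for each $\tilde l\in\mathcal D_\Lambda$, some probability measure $q$ on $S$ has $J'[\tilde l-l]\le0$. This expression is affine in $q$ and in $\tilde l$. By the minimax theorem, a single $q$ on $S$ works for all $\tilde l$. Then $(q,l)$ is an optimal equilibrium.

*(2)* Let $M=\max s$ and $S=\{s=M\}$, and let $\sigma_*$ be the value of $\sigma$ on $S$. For smooth $\varphi$ with $0\le\varphi\le1$, apply Lemma 1 with $g=M-t\varphi$ and $u=(s-g)_+$. After division by $t$,
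$$\int\Big(\varphi-\frac{M-s}t\Big)_+d\tilde\nu\ge-2K\beta t\big(N(\varphi)^2+19\Lambda^2\big).$$
Letting $t\to0$ gives $\int_S\varphi\,d\tilde\nu\ge0$ by dominated convergence. So $\tilde\nu$ is nonnegative on $S$. As $q$ is concentrated on $S$,
$$\sigma_*q\le(1-\sigma_*)p+\sum_i(a_i)_+\delta_{x_i}.$$
Finally, $\nu(X)=0$ gives $\sigma_*=\int(1-\sigma)\,dp\ge1-\sigma_*$. Thus $\sigma_*\ge\frac12$, and the claim follows.

*(3)* By part (2), the positive part of $q-p$ is $\sum_i(m_i)_+\delta_{x_i}$, and $m_i\le2(a_i)_+$. For $K=2$,
$$2na_i=\frac{2\epsilon_i(1-\epsilon_i)}{1+\epsilon_i^2}\le\sqrt2-1.\qquad∎$$

### Proof of Proposition 2 (1)

By Proposition 1 (3), it suffices to exclude $q=p$. Suppose that $q=p$. Then $s$ is constant on $\Omega$, and $\nu(X)=0$ forces this constant to be zero. Hence $\nu=0$.

Let $B\subset\Omega$ be an open ball centered at a labeled point, say $x_1$, and containing no other labeled point. Choose smooth functions $\varphi,\chi$ with values in $[0,1]$ and support in $B$ such that $\varphi=1$ near $x_1$, $\chi(x_1)=0$, and $\chi=1$ on the support of $\nabla\varphi$. With $l_{\rm av}=\frac1K\sum_kl_k$ and $\theta>0$, set
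$$h=\theta\varphi e_{y_1}-\chi\pi-l_{\rm av}\mathbf 1.$$
By (4), $J'[h]=\theta(1-\pi_{y_1}(x_1))/n$.

Let $\alpha=\min_{x,k}\pi_k(x)>0$. The quantity $\langle\partial l,A\partial l\rangle$ is the variance of the coordinates of $\partial l$ under $\pi$. It is therefore at least $\alpha\sum_k(\partial l_k-\partial l_{\rm av})^2$, and so
$$\langle\partial l,A\partial l\rangle+K(\partial l_{\rm av})^2\ge\alpha|\partial l|^2.$$
Since $\partial s=0$ on $B$,
$$\begin{aligned}\langle\partial l,\partial h\rangle&=\theta\,\partial\varphi\,\partial l_{y_1}-\chi\langle\partial l,A\partial l\rangle-K(\partial l_{\rm av})^2\\&\le\theta|\partial\varphi||\partial l|-\alpha\chi|\partial l|^2\le\frac{\theta^2(\partial\varphi)^2}{4\alpha}.\end{aligned}$$
Applying (3) and (5) to $th$ gives
$$tJ'[h]\le\beta\Big(\frac{t\theta^2N(\varphi)^2}{2\alpha}+t^2N(h)^2\Big).$$
Divide by $t\theta$, let $t\to0$, and then let $\theta\to0$. We obtain $\pi_{y_1}(x_1)\ge1$, a contradiction. ∎

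### Two lemmas for large capacity

From now on, Assumption 1 holds and $\Lambda$ is large. Directly from (1),
$$J(p,l)=L(l)-\log4-2\int\log\cosh(s/2)\,dp.\tag{8}$$
Fix a smooth $v:X\to\mathbb R^K$ with $v(x_i)=e_{y_i}$. For a small constant $c_0>0$, the discriminator $l^0=3c_0\Lambda v-\operatorname{lse}(3c_0\Lambda v)\mathbf 1$ satisfies
$$N(l^0)\le\Lambda/2,\qquad\operatorname{lse}(l^0)\equiv0,\qquad L(l^0)\ge-Ke^{-3c_0\Lambda}.$$
Consequently,
$$\underline V:=\max_l\min_qJ(q,l)\ge-\log4-Ke^{-3c_0\Lambda}.\tag{9}$$

**Lemma 2.** *There are $c_1,\rho>0$ with the following property, where $\eta=e^{-c_1\Lambda}$. If $l\in\mathcal D_\Lambda$ and $J(p,l)\ge-\log4-e^{-c_0\Lambda}$, then $|s|\le\eta$ on $\Omega$, and $\pi_{y_i}\ge1-\eta$ on $B(x_i,\rho)\subset\Omega$ for each $i$.*

*Proof.* By (8), both $-L(l)$ and $\int\log\cosh(s/2)\,dp$ are at most $e^{-c_0\Lambda}$. Thus $\epsilon_i\le Ce^{-c_0\Lambda}$. By (2), the odds against $y_i$ grow by at most a factor $\exp(C\Lambda\rho^\gamma)$ on $B(x_i,\rho)$. This proves the second claim for small $\rho$ and $c_1$.

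If $|s(x)|>\eta$ at some $x\in\Omega$, then $|s|>\eta/2$ within distance $c(\eta/\Lambda)^{1/\gamma}$ of $x$. Assumption 1 (2) then gives $\int\log\cosh(s/2)\,dp\ge c\eta^2(\eta/\Lambda)^{d/\gamma}$. This is impossible when $c_1$ is small and $\Lambda$ is large. ∎

For a generator $q$, define
$$\Delta=\sup\Big\{\int\varphi\,d(p-q):N(\varphi)\le1\Big\}.$$
In this supremum we may assume $\varphi(x_1)=0$, and hence $|\varphi|\le C$.

**Lemma 3.** *Let $q$ be a generator, and let $l$ be a random discriminator whose law $\mathbb P$ has compact support in $\mathcal D_\Lambda$ for the uniform norm. Suppose that:*

*(a) every $l$ in the support is stationary for $q$;*

*(b) $q$ minimizes $\mathbb EJ(\cdot,l)$;*

*(c) $\mathbb EJ(q,l)\ge\underline V$;*

*(d) every $l$ in the support satisfies the conclusions of Lemma 2, and $s\le\eta$ on all of $X$.*

*Then both assertions of Proposition 3 hold for $q$ and $\mathbb P$.*

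*Proof.* The first assertion is contained in (d). For the second, let
$$\xi=\log\frac{1+e^s}2\in(-\log2,\eta],\qquad\bar\xi=\mathbb E\xi,\qquad\tau=\max_X\bar\xi,\qquad F=\mathbb E\xi^2.$$
Since $\log(1-\sigma)=-\log2-\xi$, condition (b) says that $\bar\xi=\tau$ on the support of $q$. Put
$$\Gamma=\int(\tau-\bar\xi)\,dp\ge0,\qquad Q=\int F\,d(p+q),\qquad Z=\Gamma+Q,\qquad\Theta=\bar\epsilon+\Lambda^2\bar\beta.$$

*Step 1: comparing $\nu$ with $p-q$.* We have
$$2\nu=p-q-(1-e^{-\xi})(p+q),\qquad0\le\xi-(1-e^{-\xi})\le\xi^2.$$
Because $\nu(X)=0$, it follows that $0\le\int\bar\xi\,d(p+q)=2\tau-\Gamma\le Q$. Hence $0\le2\tau\le Z$. Also $|\mathbb E(1-e^{-\xi})|\le\tau+(\tau-\bar\xi)+F$. So for every nonrandom $\varphi$,
$$\Big|\int\varphi\,d(p-q)-2\,\mathbb E\int\varphi\,d\nu\Big|\le2Z\|\varphi\|_\infty.\tag{10}$$

Next, $|s(1-\sigma)-\xi|\le C\xi^2$ for $|s|\le1$, and $|s\sigma-\xi|\le C\xi^2$ for all $s\le1$. Indeed, the three functions $s(1-\sigma)$, $s\sigma$ and $\xi$ equal $s/2+O(s^2)$ near zero. They are bounded on the stated ranges, and $|\xi|$ is bounded below away from $s=0$. Therefore
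$$\mathbb E\int s\,d\nu\le\int\bar\xi\,d(p-q)+CQ=-\Gamma+CQ\le CZ.\tag{11}$$

*Step 2: $Z\le C\sqrt\eta\,\Theta$.* Let $\Pi$ be the Euclidean projection onto the convex set $\{\operatorname{lse}\le0\}$, and put $l^\circ=\Pi(l+\eta\mathbf 1)$. As $\Pi$ is 1-Lipschitz, $l^\circ\in\mathcal D_\Lambda$. Its score $\min(s+\eta,0)$ is nonpositive on $X$ and vanishes on $\Omega$.

The point $l-\eta\mathbf 1$ lies in the convex set, so $|l^\circ-l|\le C\eta$. Each $\epsilon_i$ therefore grows by at most a factor $1+C\eta$, and
$$\underline V\ge L(l^\circ)-\log4\ge L(l)-\log4-C\eta\epsilon.$$
On the other hand, (c) gives $\underline V\le\mathbb EJ(q,l)=\mathbb EJ(p,l)-\Gamma$. Combining these with (8), and using $\xi^2\le C\log\cosh(s/2)$ on $\Omega$, we get
$$\Gamma+\int F\,dp\le C\eta\bar\epsilon.$$

On the support of $q$ we have $\mathbb E\xi=\tau\ge0$, and thus $F\le\mathbb E|\xi|\le2\eta$. Everywhere, $|\nabla F|\le2\sqrt F\,(\mathbb E|\nabla\xi|^2)^{1/2}$ up to a null set. Since $N(\xi)\le\Lambda$ and $r\ge2$, Minkowski's inequality gives $N(\min(F,2\eta))\le3\sqrt\eta\Lambda$. Hence
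$$\int F\,dq\le\int F\,dp+3\sqrt\eta\Lambda\Delta,\qquad\text{so}\qquad Z\le C\eta\bar\epsilon+3\sqrt\eta\Lambda\Delta.$$
By (5), $\int\varphi\,d\nu=J'[\varphi\mathbf 1]\le2\sqrt K\beta\Lambda N(\varphi)$. With (10), this gives $\Delta\le C\Lambda\bar\beta+CZ$. Since $\sqrt\eta\Lambda\to0$, the term containing $Z$ can be absorbed, which proves the claim.

*Step 3: applying Lemma 1.* Put $t=\eta^{1/4}$. Let $\varphi$ satisfy the conditions of Proposition 3 (2). In this step it may depend measurably on $l$. Set
$$g=-\eta-t\varphi,\qquad u=(s+\eta+t\varphi_+)_+-t\varphi_-.$$
Then $u=s-g$ on $\Omega$ and $u=(s-g)_+$ off $\Omega$. Also $|u|\le3t$, and $u$ can be negative only in $U$. Lemma 1, with $3t$ in place of $t$, gives $\int u\,d\tilde\nu\ge-C\beta\Lambda^2t^2$.

Off $\Omega$ we have $\tilde\nu\le0$ and $u\ge s-g$. Using also $\nu(X)=0$ and $0\le s(x_i)+\eta\le2\eta$,
$$\int u\,d\tilde\nu\le\int(s+\eta+t\varphi)\,d\tilde\nu\le\int s\,d\nu+2\eta\epsilon+t\int\varphi\,d\tilde\nu.$$
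Take expectations, and use (11) and Step 2. This yields
$$\mathbb E\int\varphi\,d\tilde\nu\ge-Ct\,\Theta.\tag{12}$$

*Step 4: $\Theta\le C\Lambda\bar\epsilon$.* Let $H=-\sum_k\pi_k\log\pi_k$, so that $\langle\pi,l\rangle=s-H$. By (4),
$$2\beta\Lambda^2=\frac1n\sum_i\langle e_{y_i}-\pi,l\rangle(x_i)+\int s\,d\nu-\int H\,d\tilde\nu+\sum_ia_iH(x_i).$$
The difference $l_{y_i}-l_k$ is nonpositive at a labeled point of class $k$, so by (2) it is at most $C\Lambda$ everywhere. Since $\langle e_{y_i}-\pi,l\rangle=\sum_{k\ne y_i}\pi_k(l_{y_i}-l_k)$, the first term is at most $C\Lambda\epsilon$. The last term is at most $\epsilon\log K$.

Furthermore,
$$|\partial H|=\Big|\sum_k\pi_k\log\pi_k\,(\partial l_k-\partial s)\Big|\le2\log K\,|\partial l|,$$
so (12) applies to $\varphi=H/\log K$. With (11) and Step 2, we obtain $\Theta\le C\Lambda\bar\epsilon+Ct\Theta$. The claim follows because $t\to0$.

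*Step 5: conclusion.* By (10), (12) and Steps 2 and 4,
$$\int\varphi\,d(q-p)\le2\sum_i\bar a_i\varphi(x_i)+Ct\Lambda\bar\epsilon.$$
At $x_i$ we have $\pi_{y_i}^2\le|\pi|^2\le\pi_{y_i}^2(1+\epsilon_i^2)$ and $\epsilon_i\le2\eta$. Hence $\epsilon_i-2\epsilon_i^2\le na_i\le\epsilon_i$. Replacing $\bar a_i$ by $\bar\epsilon_i/n$ thus costs at most $C\eta\bar\epsilon$. This proves (7) with $c=c_1/5$. ∎

### Proof of Proposition 2 (2)

Let $(q,l)$ be an optimal equilibrium, and let $\mathbb P$ be the point mass at $l$. Conditions (a)–(c) of Lemma 3 hold by definition. Since $J(p,l)\ge\underline V$, inequality (9) shows that Lemma 2 applies. The maximum of $s$ is attained on the support of $q$, which lies in $\Omega$ by Proposition 1. So (d) holds as well.

Choose a fixed smooth $\psi$ with $0\le\psi\le1$ and $\psi(x_i)=1$, supported in $B(x_i,\rho)$ and vanishing at the other labeled points. Proposition 1 (2), followed by (7) for $-\psi$, gives
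$$m_i\ge\int\psi\,d(q-p)\ge\frac{2\epsilon_i}n-e^{-c\Lambda}\epsilon.$$
The upper bound on $m_i$ and the formula for the total variation follow from Proposition 1. ∎

### Proof of Proposition 3

Existence was shown in the proof of Proposition 1. Let $q$ be a minimax generator with value $V$. By (8), $\underline V\le V\le-\log4$.

Apply the minimax theorem to generators and probability measures on $\mathcal K$. It gives a law $\mathbb P$ with $\min_{q'}\mathbb EJ(q',l)=V$. Since $J(q,l)\le V$ for all $l$, the support of $\mathbb P$ consists of best responses to $q$, and $q$ minimizes $\mathbb EJ(\cdot,l)$. Thus conditions (a)–(c) of Lemma 3 hold.

For (d), put $t=e^{-3c_0\Lambda/2}$, and let $N(\varphi)\le1$ with $\varphi(x_1)=0$. Then $l^0+t\varphi\mathbf 1\in\mathcal D_\Lambda$, and
$$-\log4\ge J(q,l^0+t\varphi\mathbf 1)\ge-\log4+\frac t2\int\varphi\,d(p-q)-Ct^2.$$
Hence $\Delta\le Ct$. Since $N(\log(1-\sigma))\le\Lambda$, every best response satisfies
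$$J(p,l)\ge V-\Lambda\Delta\ge-\log4-e^{-c_0\Lambda}$$
by (9). So Lemma 2 applies to it.

It remains to arrange that $s\le\eta$ off $\Omega$. Replace each $l$ by its pointwise projection onto $\{\operatorname{lse}\le\eta\}$. The new discriminator lies in $\mathcal D_\Lambda$, agrees with $l$ on $\Omega$, and has score $\min(s,\eta)$. Its value against every generator is therefore at least that of $l$. In particular it is still a best response to $q$, and $\min_{q'}\mathbb EJ(q',l)=V$ is still attained at $q$. The new law satisfies (a)–(d), and Lemma 3 finishes the proof. ∎

### Verification of the case study

*The measure in (6) is a generator.* Since $\frac d{dz}\frac{2z-1}{R(z)}=R(z)^{-3}$, the mass removed from each half of $(-b,b)$ is $2\kappa(2\zeta-1)/R(\zeta)=m$.

The logit difference $w=l_1-l_2$ satisfies $w'=\Lambda/R(z)$, $w(0)=0$ and $w(b)=\log(1/\epsilon)$. Therefore
$$\Lambda b\le R(\zeta)\log(1/\epsilon).\tag{13}$$
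The removed density is
$$\frac{2\kappa\Lambda z(1-z)}{R(z)^4}\le2\kappa\Lambda\le\frac{\epsilon\log(1/\epsilon)}b\le\frac4{3e}<\frac12,$$
so $q\ge0$.

*The pair is an equilibrium.* Since $s\equiv0$, every generator minimizes $J(\cdot,l)$, and $\nu=(p-q)/2$. On $(-b,b)$ we have $l'=\Lambda T$, where $T=(1-z,-z)/R(z)$ is a unit vector. Direct calculation gives
$$T'=-\frac{z'}{R(z)^3}\,\pi,\qquad\frac12(e_y-\pi)-\frac m2\pi=\pm\kappa T\quad\text{at }\pm b,$$
where $y$ is the label at that point. Integrating by parts in (4),
$$J'[h]=\kappa\int_{-b}^b\langle T,h'\rangle\,dx.$$
Suppose that $l+h\in\mathcal D_\Lambda$, and put $v=h_1-h_2$. From $|\Lambda T+h'|\le\Lambda$ we get $2\Lambda\langle T,h'\rangle\le-|h'|^2\le-\frac12(v')^2$. Hence
$$J'[h]\le-\frac\kappa{4\Lambda}\int_{-b}^b(v')^2\,dx\le0.\tag{14}$$

*The pair is a saddle point when $\epsilon\ge1/3$.* Let $\mathcal E=\operatorname{lse}(l+h)-\langle\pi,h\rangle\ge0$. Dropping a nonpositive $\log\cosh$ term from (1),
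$$J(q,l+h)-J(q,l)\le J'[h]-\frac{1+m}2\big(\mathcal E(b)+\mathcal E(-b)\big)+\int_{(-b,b)}\mathcal E\,d\nu.\tag{15}$$
By Taylor's formula, $\mathcal E(x)=\psi_{w(x)}(v(x))$, where
$$\psi_w(v)=\int_0^v(v-t)\,k(w+t)\,dt,\qquad k(t)=\frac{e^t}{(1+e^t)^2}.$$
Since $\psi_w\ge0$ and $\psi_w''\le\frac14$, we have $(\psi_w')^2\le\psi_w/2$. So $\sqrt{\psi_w}$ is $8^{-1/2}$-Lipschitz. Since $|(\log k)'|\le1$, we also have $\psi_{w(x)}\le\psi_{w(b)}/\epsilon$ for $0\le x\le b$. For such $x$, these two facts give
$$\mathcal E(x)\le\frac2\epsilon\,\mathcal E(b)+\frac b4\int_0^b(v')^2.$$
The symmetric bound holds on $[-b,0]$, and $\nu$ is a nonnegative measure of mass $m/2$ on each half of $(-b,b)$. By (14), the right side of (15) is therefore nonpositive provided that
$$\frac m\epsilon\le\frac{1+m}2\qquad\text{and}\qquad\Lambda b\le\frac{2\kappa}m=R(\zeta)\,\frac{1+\epsilon}{1-\epsilon}.$$
The first condition is equivalent to $\epsilon\ge1/3$. The second then follows from (13), because $\log3<2$. ∎
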